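# A Graphical Dichotomy for Bounded-Size Information Abstraction in General-Sum Games

Claude

*Autonomous unpublished manuscript*

Existing bounds for extensive-form game abstraction measure the loss of a given abstraction. We ask when a small abstraction with small loss must exist. We group finite perfect-recall games by their *pattern*, the influence diagram that records what each chance move depends on and what each decision observes. The number of players is arbitrary, payoffs are general-sum and lie in $[0,1]$, and action sets are bounded. Certain chance moves, the *signals*, may have any number of outcomes.

Call a pattern *separated* if, for any two decisions, the signals observed at only one of them are d-separated, in the graph on the signals, by those observed at both. For a fixed separated pattern, every game has an information abstraction of size $\exp(\mathrm{poly}(1/\epsilon))$, independent of the number of signal outcomes, that preserves the regret of every abstract strategy profile to within $\epsilon$. It can be computed in polynomial time for fixed $\epsilon$. For every other pattern, no bound independent of the number of signal outcomes exists, even for a fixed small $\epsilon$ and even if only exact equilibria are lifted.

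The same condition governs computation. Separated patterns admit polynomial-time approximation schemes for Nash equilibrium and for optimal play in common-payoff games. For all other patterns, at constant accuracy, the second problem is NP-hard, and the first is PPAD-hard under the PCP-for-PPAD hypothesis.

Additional Key Words and Phrases: Extensive-form game; abstraction; influence diagram; regularity lemma

## 1. INTRODUCTION

A standard way to handle a very large game is to sort the players' observations into a few buckets, solve the resulting game, and play its equilibrium in the original. The method depends on a few buckets being enough. This is not obvious. Lossless abstraction [Gilpin and Sandholm 2007] may shrink a game very little, and adding buckets can make the resulting strategies worse [Waugh et al. 2009].

Kroer and Sandholm [2014] bounded the loss from abstraction in general perfect-recall games, following results for stochastic games [Sandholm and Singh 2012] and for regret minimization [Lanctot et al. 2012]. They later treated imperfect recall and approximate equilibria [Kroer and Sandholm 2016, 2018]. These theorems take the abstraction as given. Algorithms that search for one, such as the integer program of Kroer and Sandholm [2014] or the refinement schemes of Čermák et al. [2018], do not promise that it will be small. The tradeoff between size and loss is usually measured experimentally [Kim and Sandholm 2026].

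The obstacle to a size bound is a circularity, which also underlies the failure of level-by-level abstraction found by Kroer and Sandholm [2014]. A player's buckets must predict the payoffs, and they must also predict the other players' buckets. Refining one player's buckets therefore gives the others more to predict, and the process need not stop before the whole game is recovered.

We determine exactly which patterns of dependence and observation guarantee that it can be stopped early. Fix a pattern with perfect recall and a bound on the number of values of every variable that is not a signal. Let payoffs lie in $[0,1]$.

1. If the pattern is separated, every game has an abstraction with $\exp(\mathrm{poly}(1/\epsilon))$ nodes in which every $\delta$-equilibrium lifts to a $(\delta+\epsilon)$-equilibrium (Theorem 4.1). Exponential size is necessary already for two independent private signals (Proposition 4.2).
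2. If it is not separated, there are games with at most 32 actions per decision that need arbitrarily many buckets for a fixed loss (Theorem 5.2).
3. For separated patterns, abstraction gives a polynomial-time approximation scheme for Nash equilibrium. For the others, no algorithm gives one, assuming PCP-for-PPAD and that PPAD has no polynomial-time algorithm. Optimal play in common-payoff games has the same boundary, assuming only $\mathrm P\ne\mathrm{NP}$ (Theorems 6.1 and 6.2).

The closest earlier results concern one-shot Bayesian games with infinite type spaces. Milgrom and Weber [1985] prove that equilibria exist when types have a density with respect to a product measure. Jacobovic et al. [2024] treat nested information by building a finite approximation. It has a guarantee for almost every type, and its size grows by one exponential per player. Our guarantee is ex ante. It covers sequential games with overlapping observations, and has a single exponential in $1/\epsilon$. Hellman [2014], Simon and Tomkowicz [2018], and Gensbittel et al. [2019] show that general correlated information resists other kinds of approximation. Milch and Koller [2008] give graphical conditions for ignoring an observation entirely. We know of no earlier characterization of when observations can be compressed to bounded size.

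The proofs use three tools.

1. Our pairwise condition implies that the signals form a lattice conditional independence model in the sense of Andersson and Perlman [1993].
2. We prove a regularity lemma for such models. It builds on weak regularity [Frieze and Kannan 1999], the use of entropy as a potential [Tao 2006], and regularization by fixing random coordinates [Ishigami 2006]. Its conclusion is a form of multicalibration [Hébert-Johnson et al. 2018].
3. We show that any violation of the condition can simulate an arbitrary pair of correlated signals. We then use a group action that expands on pairs of points. Kun and Thom [2019] use expansion in a related way to study approximate symmetries.

The longer proofs are in the appendix.

## 2. FRAMEWORK

### 2.1. Patterns and games

We use multi-agent influence diagrams [Koller and Milch 2003]. A *pattern* $G$ is a directed acyclic graph on $m$ nodes. Each node is a *signal*, a *small chance node*, or a *decision* of one of the players. Every player has at least one decision. We assume perfect recall: each player's decisions can be listed as $d_1,\dots,d_k$ so that $d_t$ and all its parents are parents of $d_{t+1}$.

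A game $M$ in the class $\mathcal G(G,b)$ consists of:

- a finite nonempty domain for each node, of size at most $b$ unless the node is a signal;
- for each signal or small chance node $v$, a distribution $p_v$ given its parents;
- for each player $i$, a payoff $u_i\in[0,1]$, which is an arbitrary function of all the nodes.

A player at a decision observes the values of its parents. Expanding the nodes in topological order gives an extensive-form game with perfect recall. We write $|M|$ for the encoding length of its full tree.

Let $V$ be the set of signals. We write $x$ for an assignment to $V$, and $s$ for an assignment to the other nodes. For a decision $d$, let $S_d\subseteq V$ be the signals it observes, and let $o_d$ be the assignment to its other parents. A behavioral strategy profile $\sigma$ gives Player $i$ expected payoff $U_i(\sigma)$. Her *regret* is $\max_{\tau_i}U_i(\tau_i,\sigma_{-i})-U_i(\sigma)$. In an *$\epsilon$-Nash equilibrium*, all regrets are at most $\epsilon$.

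### 2.2. Abstraction functions

An *abstraction with $K$ buckets* assigns to each decision $d$ a function $\beta_d(x_{S_d},o_d)$ that takes at most $K$ values for each $o_d$. A strategy is *abstract* if its choice at $d$ depends only on $(\beta_d,o_d)$. The abstract game $M'$ is $M$ restricted to abstract strategies. An abstract profile is lifted by playing it in $M$, so lifting preserves payoffs exactly.

*Definition 2.1.* An abstraction is *$\epsilon$-sound* if every Nash equilibrium of $M'$ is an $\epsilon$-Nash equilibrium of $M$. It is *$\epsilon$-faithful* if, at every abstract profile, each player's regret in $M$ exceeds her regret in $M'$ by at most $\epsilon$.

Faithfulness implies soundness. Our upper bound gives faithful abstractions with perfect recall. Our lower bounds apply to all sound abstractions, with or without perfect recall.

### 2.3. Separated patterns

Let $G[V]$ be the graph obtained by deleting all nodes other than the signals. For disjoint $A,B,Z\subseteq V$, write $A\perp B\mid Z$ for d-separation in $G[V]$.

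We recall one definition [Lauritzen et al. 1990]. Keep $A\cup B\cup Z$ and its ancestors. Join two remaining nodes if they lie in a common *family*, meaning a remaining node together with its parents. Then $A\perp B\mid Z$ if every path from $A$ to $B$ in this undirected *moral graph* meets $Z$. In any distribution that factorizes along $G[V]$, d-separation implies conditional independence.

*Definition 2.2.* For $S,T\subseteq V$, write $S\sim T$ if
$$S\setminus T\ \perp\ T\setminus S\ \mid\ S\cap T .$$
The pattern $G$ is *separated* if $S_d\sim S_e$ for all decisions $d,e$.

The condition can be checked in time polynomial in $m$. The following patterns are separated.

- **Independent signals with arbitrary visibility.** Each decision may see any subset of the signals, subject to perfect recall. For example, each player may see all cards except her own. The signals may also depend on earlier actions and on small hidden states.
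- **Nested observations.** The sets $S_d$ form a chain, as in finite-horizon stochastic games with observed states.
- **Public and private signal processes.** Every decision that sees a signal also sees its parents in $G[V]$.

Dealing $c$ cards without replacement reduces to the first case. Deal them independently, and set all payoffs to zero if two coincide. This multiplies all expected payoffs by one factor, which is at least $c!/c^c$ for every deck size.

A pattern is not separated if two players see different signals and one is a parent of the other. The same holds if the two signals share a hidden signal as a parent, or a public signal as a child.

## 3. PREDICTION ERROR AND REGULAR BUCKETS

Throughout this section, $G$ is separated and $M\in\mathcal G(G,b)$.

We first remove the influence of the other nodes on the signals, by a change of measure as in Witsenhausen [1988]. There are at most $D=b^m$ assignments $s$. For a signal $v$, let $q_v$ be the average of $p_v$ over all of them. Then $q_v$ depends only on $v$ and its parents in $G[V]$, and $p_v\le Dq_v$. Let $q=\prod_{v\in V}q_v$. Expectations and entropies in this section refer to $x\sim q$. We have
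$$U_i(\sigma)=\mathbb E\sum_s w_i(x,s)\prod_d\sigma_d(s_d\mid x_{S_d},o_d), \tag{1}$$
where
$$w_i=u_i\prod_{v\in V}\frac{p_v}{q_v}\prod_{v\text{ small chance}}p_v\ \in[0,L],\qquad L=D^m .$$

Let $\mathcal S$ consist of $V$ and all intersections of the sets $S_d$. The next proposition is the only consequence of separation that we use.

**PROPOSITION 3.1.** *For each $T\in\mathcal S$, the signals can be generated as $x=\psi(x_T,R)$, where $R$ is independent of $x_T$ and:*

1. *$\psi$ leaves the coordinates in $T$ unchanged;*
2. *for every $U\in\mathcal S$, the coordinates of $\psi$ in $U$ depend only on $x_{U\cap T}$ and $R$.*

*For fixed $G$, the variable $R$ takes polynomially many values, and $\psi$ is computable in polynomial time.*

Thus fixing $R=\rho$ turns any function $\phi$ of $x_U$ into a function $\phi^\rho$ of $x_{U\cap T}$. We call $\phi^\rho$ a *slice* of $\phi$.

We describe buckets by bits. For each $S\in\mathcal S$, let $F_S$ be a finite list of $\{0,1\}$-valued functions of $x_S$. The *bucket of $S$* is
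$$P_S=(F_U)_{U\in\mathcal S,\ U\subseteq S}.$$
In particular, $P_V$ determines all the buckets. The *prediction error* of the lists is
$$\max_{S\in\mathcal S}\ \max_f\ \mathbb E\,\big|\,\mathbb E[f\mid x_S]-\mathbb E[f\mid P_S]\,\big| ,$$
where $f$ ranges over all $[0,1]$-valued functions of $P_V$. This definition contains the circularity described above: each new bit enlarges the set of tests $f$.

**PROPOSITION 3.2.** *Let $0<\eta\le1$, and let $F_V$ be any list of $r\ge1$ bits. The other lists can be chosen so that the prediction error is at most $\eta$ and the total number of bits is at most*
$$\big(6r|\mathcal S|/\eta^2\big)^{2^m}.$$

PROOF. Put $\delta=\eta^2/(2|\mathcal S|)$, and start with all other lists empty. For each $T\in\mathcal S$ we use the potential
$$\Phi_T=H\big(F_T\mid (F_U)_{U\subsetneq T}\big),$$
with entropy measured in bits. While the prediction error exceeds $\eta$, we perform the following round.

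*Finding an informative bit.* Let $S$ and $f$ witness the error. By convexity we may take $f$ to be $\{0,1\}$-valued. Put $\Delta=\mathbb E[f\mid x_S]-\mathbb E[f\mid P_S]$ and $g=\mathbf 1[\Delta>0]$. The bit $g$ is a function of $x_S$. Since $\mathbb E\Delta=0$,
$$\mathbb E\,\mathrm{Cov}(f,g\mid P_S)=\mathbb E[\Delta g]>\eta/2 .$$
For two bits, the total variation distance between their joint law and the product of their marginals is twice their absolute covariance. Pinsker's and Jensen's inequalities therefore give
$$I(g;P_V\mid P_S)\ge I(g;f\mid P_S)\ge\eta^2 .$$

Expand the left side by the chain rule, revealing the lists $F_T$ with $T\not\subseteq S$ in order of nondecreasing $|T|$. For some such $T$,
$$I(g;F_T\mid Z)\ge2\delta ,$$
where $Z$ consists of $P_S$ and the lists revealed earlier. By the choice of order, $Z$ contains every $F_U$ with $U\subsetneq T$, and no $F_U$ with $U\supseteq T$.

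*Moving the information to smaller sets.* Take $R$ from Proposition 3.1 for this $T$. Then
$$H(F_T\mid Z,g,R)\le H(F_T\mid Z)-2\delta\le\Phi_T-2\delta .$$
Since $R$ is independent of $x_T$, the left side is the average over $\rho$ of $H(F_T\mid Z^\rho,g^\rho)$. Choose any $\rho$ for which this quantity is at most $\Phi_T-\delta$.

Append $g^\rho$ to $F_{S\cap T}$. For each list $F_U$ in $Z$ with $U\not\subseteq T$, append the slices of its bits to $F_{U\cap T}$. All lists that grow belong to proper subsets of $T$. Afterwards the lists of the proper subsets of $T$ determine $(Z^\rho,g^\rho)$, so $\Phi_T$ has fallen by at least $\delta$. We *charge* the round to $T$.

*Counting.* A bit appended to $F_T$ raises $\Phi_T$ by at most one, and a bit appended elsewhere cannot raise it. Initially $\Phi_T\le|F_T|$, and always $\Phi_T\ge0$. So at any time, at most $|F_T|/\delta$ rounds have been charged to $T$.

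Let the *depth* of $U$ be the largest number of strict inclusions in a chain from $U$ to $V$ in $\mathcal S$. Depths are at most $m$. Let $B_k$ be the current number of bits in lists of depth at most $k$, so $B_0=r$.

A round adds a bit at depth at most $k+1$ only if it is charged to a set of depth at most $k$. There have been at most $B_k/\delta$ such rounds. Each such bit is either $g^\rho$, or a slice of a bit in some $F_U$ with $U\cap T\subsetneq U$. In the second case $U$ has depth at most $k$. Hence
$$B_{k+1}\le r+\frac{B_k}{\delta}(B_k+1)\le\frac{3B_k^2}{\delta}.$$
It follows that $B_m\le(3r/\delta)^{2^m}$ at all times. The process therefore stops after at most $(3r/\delta)^{2^m}/\delta$ rounds. □

The informative bit $g$ is not simply added to the bucket of the player who found it. Its slice is placed at $S\cap T$, where it is also available to everyone who sees $T$. This is what ends the cycle of refinements.

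## 4. SEPARATED PATTERNS HAVE SMALL ABSTRACTIONS

We now state the positive half of the dichotomy.

**THEOREM 4.1.** *For every separated pattern $G$ there is a constant $c$ with the following property. For all $b$ and all $0<\epsilon\le1/2$, every game in $\mathcal G(G,b)$ has an $\epsilon$-faithful perfect-recall abstraction with at most $\exp((b/\epsilon)^c)$ buckets. The abstract game can be represented by a tree with at most $\exp((b/\epsilon)^c)$ nodes.*

The proof stores rounded values of the weights $w_i$ in $F_V$, and applies Proposition 3.2. Against abstract opponents, a player's abstract continuation values are functions of $P_V$. Her bucket therefore predicts them almost as well as her signals do, and backward induction bounds her gain from seeing the signals.

*Example where an exponential is needed.* The form of the dependence on $\epsilon$ cannot be improved in general.

**PROPOSITION 4.2.** *Consider the pattern in which two players each see one of two independent signals and then move simultaneously. For all sufficiently small $\epsilon$, it has a game with four actions per player in which every $\epsilon$-sound abstraction has $\exp(\Omega(\epsilon^{-1/2}))$ buckets.*

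## 5. ALL OTHER PATTERNS ADMIT NO SIZE BOUND

We first show that a single violation of separation allows arbitrary correlation, up to public noise.

**PROPOSITION 5.1.** *Suppose $G$ is not separated. Then it has decisions $d,e$ of different players, with $d$ before $e$ in topological order, such that the following holds. For any pair $(X,Y)$ of finite random variables, the signals can be distributed so that $d$ observes exactly $(C,X)$ and $e$ observes exactly $(C,Y)$ among the signals, up to relabeling. Here $C$ is independent of $(X,Y)$. For fixed $G$, the construction takes polynomial time.*

We give a single value to every node other than $d$, $e$ and the signals. Call the owners of $d$ and $e$ Players 1 and 2.

The pattern may let Player 2 see Player 1's action. To make this irrelevant, we use *entry games*. In these, Player 1 either enters or stays out, and all payoffs are zero (before rescaling to $[0,1]$) if she stays out. Only Player 2's behavior after entry matters, whether or not he observes the entry.

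**THEOREM 5.2.** *There is an absolute constant $c_0$ such that the following holds for every pattern $G$ that is not separated. For each odd prime $p$ there is a game in $\mathcal G(G,32)$, of size polynomial in $p$, in which every $\epsilon$-sound abstraction has at least $(1-c_0\epsilon)(p+1)$ buckets.*

In this game, Player 1's hand is a point of the projective line over $\mathbb F_p$. Soundness forces her partition of the hands to be nearly invariant under a fixed set of generators of $\mathrm{SL}_2(\mathbb F_p)$. This group expands on pairs of points, so such a partition either has one very large cell or consists mostly of singletons. The payoffs exclude the first possibility.

Theorems 4.1 and 5.2 together give the characterization.

**COROLLARY 5.3.** *A pattern $G$ is separated if and only if, for all $b$ and $\epsilon>0$, there is a $K$ such that every game in $\mathcal G(G,b)$ has an $\epsilon$-sound abstraction with $K$ buckets.*

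## 6. ABSTRACTION ALGORITHMS AND HARDNESS

In this section, probabilities and payoffs are rational. In a *common-payoff* game all players have the same payoff. A profile in such a game is *$\epsilon$-optimal* if its payoff is within $\epsilon$ of the maximum.

### 6.1. Separated patterns

**THEOREM 6.1.** *Fix a separated pattern $G$, a bound $b$, and $0<\epsilon\le1/2$.*

1. *For $M\in\mathcal G(G,b)$, the abstraction of Theorem 4.1 and an $\epsilon$-Nash equilibrium can be computed in deterministic polynomial time. The degree of the polynomial depends only on $G$.*
2. *For common-payoff $M\in\mathcal G(G,b)$, an $\epsilon$-optimal profile can be computed in deterministic polynomial time.*

The first part runs the proof of Proposition 3.2. The second combines Proposition 3.1 with the exhaustive sampling method of Arora et al. [1999].

### 6.2. All other patterns

We use the *PCP-for-PPAD hypothesis* of Babichenko et al. [2016] in the form given by Rubinstein [2016, Conjecture 1.10]. It concerns bipartite polymatrix games of maximum degree three, with two actions per player and edge payoffs in $[0,1]$. It states that, for some $\epsilon_1,\delta_1>0$, it is PPAD-hard to find a profile in which all but a $\delta_1$ fraction of the players have regret at most $\epsilon_1$. A recent preprint gives a proof of the generalized-circuit version of the conjecture [OpenAI 2026]. We keep the statement as an explicit hypothesis.

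**THEOREM 6.2.** *Let $G$ be a pattern that is not separated.*

1. *For some absolute $\epsilon>0$, finding an $\epsilon$-optimal profile in common-payoff games in $\mathcal G(G,2)$ is NP-hard.*
2. *Under the PCP-for-PPAD hypothesis, for some absolute $\epsilon>0$, finding an $\epsilon$-Nash equilibrium in $\mathcal G(G,2)$ is PPAD-hard.*

## 7. DISCUSSION

We characterized the patterns that guarantee information abstractions of size independent of the number of signal outcomes. The criterion ignores actions and bounded hidden states. It asks only whether what two decisions observe separately must be independent given what they observe in common. Card games with a fixed dealing and viewing schedule satisfy it, for any number of players. Under the stated complexity assumptions, abstraction is also a complete method at the level of patterns: whenever any algorithm gives an approximation scheme for Nash equilibrium, abstraction gives one.

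The results have limits. The exponent $c$ that we obtain grows exponentially with the size of the pattern, so Theorem 4.1 does not give practical bucket counts. Regret is measured ex ante, so rare information sets may be played badly. Theorem 5.2 is a worst-case statement about bucketing in general-sum games. It does not preclude small abstractions for particular games or for zero-sum games.

Two questions remain. The first is the best power of $1/\epsilon$ in the exponent for a given pattern. The second is the right criterion when the players' actions determine which signals are revealed to whom.

## APPENDIX

### Proof of Proposition 3.1

D-separation is symmetric and has the following properties for disjoint sets [Pearl 1988, Section 3.3].

- (i) $A\perp B\mid Z$ if and only if $\{a\}\perp\{a'\}\mid Z$ for all $a\in A$ and $a'\in B$.
- (ii) $A\perp B\cup B'\mid Z$ implies $A\perp B\mid Z\cup B'$.
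- (iii) $A\perp B\mid Z\cup B'$ and $A\perp B'\mid Z\cup B$ together imply $A\perp B\cup B'\mid Z$.

*Closure under unions and intersections.* Suppose $U\sim S$ and $U\sim T$. By (ii), each of $S\setminus U$ and $T\setminus U$ is d-separated from $U\setminus(S\cup T)$ by $U\cap(S\cup T)$. By (i), $U\sim S\cup T$.

Next put $A=(S\cap T)\setminus U$, and partition $U$ into
$$Z=U\cap S\cap T,\quad B=(U\cap S)\setminus T,\quad B'=(U\cap T)\setminus S,\quad E=U\setminus(S\cup T).$$
By (i), $A\perp B'\cup E\mid Z\cup B$ and $A\perp B\cup E\mid Z\cup B'$. By (ii), the second statement gives $A\perp B\mid Z\cup B'\cup E$. Then (iii) gives $A\perp B\cup B'\cup E\mid Z$, that is, $U\sim S\cap T$.

The sets $S_d$ and $V$ are pairwise related by $\sim$. Apply the two closure properties first in one argument and then in the other. This shows that any two sets built from them by unions and intersections are related by $\sim$.

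*Generating the signals.* The *closure* of a signal is the smallest member of $\mathcal S$ containing it. Group the signals by their closures. List the groups as $A_1,\dots,A_k$, with closures $C_1,\dots,C_k$ of nondecreasing size. Every member of $\mathcal S$ is a union of groups, and $C_j\setminus A_j$ is a union of earlier groups.

The set $W=A_1\cup\dots\cup A_{j-1}$ equals $C_1\cup\dots\cup C_{j-1}$, so $C_j\sim W$. Also $C_j\setminus W=A_j$. Since $q$ factorizes along $G[V]$, the law of $x_{A_j}$ given $x_W$ depends only on $x_{C_j\setminus A_j}$. Using inverse distribution functions, we can therefore generate
$$x_{A_j}=\phi_j(x_{C_j\setminus A_j},\xi_j)$$
with independent seeds $\xi_j$ uniform on $[0,1]$. Conditional laws on null events are chosen arbitrarily.

Let $R$ consist of the seeds of the groups outside $T$. The other seeds determine $x_T$, so $R$ is independent of $x_T$. Let $\psi$ generate the groups outside $T$ in order. If $A_j\subseteq U\in\mathcal S$, then $C_j\subseteq U$. By induction on $j$, the coordinates in $U$ depend only on $x_{U\cap T}$ and $R$.

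Finally, the breakpoints of all the conditional distribution functions cut $[0,1]$ into polynomially many intervals. Only the interval containing each seed matters. □

### Proof of Theorem 4.1

Put $\eta=\epsilon/((m+1)LD)$. Let $F_V$ encode the integers $\lfloor w_i(x,s)/\eta\rfloor$ for all $i$ and $s$. This takes at most $mD\lceil\log_2(L/\eta+1)\rceil$ bits. Apply Proposition 3.2 and set $\beta_d=P_{S_d}$. The total number of bits is at most $(b/\epsilon)^{c'}$ for some $c'$ depending only on $G$. The abstraction has perfect recall because $P_T$ determines $P_S$ whenever $S\subseteq T$.

*Faithfulness.* Fix Player $i$ and abstract strategies for the others. Let $\pi(x,s)\in[0,1]$ be the product of the others' action probabilities in (1). For each $s$ it is a function of $P_V$.

Let Player $i$'s decisions be $d_1,\dots,d_k$. Write $S_t$ and $o_t$ for $S_{d_t}$ and $o_{d_t}$, and put $o_{k+1}=s$. By perfect recall, $S_t\subseteq S_{t+1}$ for $t<k$, and $o_{t+1}$ includes $o_t$ and the action at $d_t$. Define random variables
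$$Q_{k+1}(s)=w_i(x,s)\pi(x,s),\qquad Q'_{k+1}(s)=\mathbb E[Q_{k+1}(s)\mid P_V],$$
and for $t\le k$,
$$Q_t(o_t)=\max_a\sum_{o_{t+1}}\mathbb E[Q_{t+1}(o_{t+1})\mid x_{S_t}],\qquad
Q'_t(o_t)=\max_a\sum_{o_{t+1}}\mathbb E[Q'_{t+1}(o_{t+1})\mid P_{S_t}].$$
Both sums run over the $o_{t+1}$ that extend $(o_t,a)$. By (1) and backward induction, the best-response value is $\sum_{o_1}\mathbb EQ_1(o_1)$ in $M$ and $\sum_{o_1}\mathbb EQ'_1(o_1)$ in $M'$.

Let $e_t=\sum_{o_t}\mathbb E|Q_t(o_t)-Q'_t(o_t)|$. The bucket $P_V$ determines $\pi$ and an interval of length $\eta$ containing $w_i$. So $e_{k+1}\le\eta D$.

Each $Q'_{t+1}(o_{t+1})$ is a nonnegative function of $P_V$. It is at most $L$ times the number of assignments $s$ extending $o_{t+1}$, and these upper bounds sum to at most $LD$. Bound the difference of two maxima by the sum of the absolute differences, and use the bound on the prediction error:
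$$e_t\le e_{t+1}+\sum_{o_{t+1}}\mathbb E\big|\mathbb E[Q'_{t+1}(o_{t+1})\mid x_{S_t}]-\mathbb E[Q'_{t+1}(o_{t+1})\mid P_{S_t}]\big|\le e_{t+1}+\eta LD .$$
Hence $e_1\le(m+1)\eta LD=\epsilon$.

*Tree size.* Traverse $G$ in topological order. Record the value of every node that is not a signal, and record each decision's bucket just before that decision. Under an abstract profile, the probability of a recorded prefix is the product of its action probabilities and a factor that does not depend on the profile. Ratios of consecutive factors define chance moves on the tree of records. Give each leaf its conditional expected payoffs. This tree represents $M'$. With $K$ buckets, it has depth at most $2m$ and at most $(bK)^m$ leaves. □

### Proof of Proposition 4.2

Let $k=\lfloor(32\epsilon)^{-1/2}\rfloor$. Player 1 sees $X$, uniform on $\{\pm1\}^k$. Player 2 sees $Y$, uniform on $\{1,\dots,k\}$. Player $i$ chooses a message $\mu_i\in\{\pm1\}$ and a guess $a_i\in\{\pm1\}$. The payoffs are
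$$u_1=a_1\mu_2X_Y,\qquad u_2=a_2(Y/k+\mu_1).$$
They lie in $[-2,2]$, so soundness for the rescaled game bounds regret by $4\epsilon$ in these units. A message does not affect its sender. Hence any abstract messages, together with the best abstract guesses, form an equilibrium of $M'$.

Let Player 1 send a message of mean $-t$, regardless of $X$. Write $y=Y/k$, and let $\bar y$ be the mean of $y$ in Player 2's bucket. He loses $2|y-t|$ when $t$ lies strictly between $y$ and $\bar y$. Averaging over $t\in[0,1]$ gives $\mathbb E(y-\bar y)^2\le4\epsilon$. A bucket with at least two values has variance at least $1/(4k^2)$, so such buckets have total probability at most $16\epsilon k^2\le1/2$. Thus a set $A$ of at least $k/2$ values of $Y$ have their own buckets.

Now fix $f\in\{\pm1\}^A$. Let Player 2 send $f_Y$ on $A$ and a fair coin elsewhere. By Khintchine's inequality, Player 1's best response in $M$ earns
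$$\frac1k\,\mathbb E\Big|\sum_{j\in A}f_jX_j\Big|\ge\frac{\sqrt{|A|/3}}{k}\ge\frac1{3\sqrt k}.$$
Let $P$ be her bucket, with at most $K$ values. Averaged over uniform $f$, her best abstract response earns at most $\frac1k\big(\mathbb E\|\mathbb E[X\mid P]\|_2^2\big)^{1/2}$. Pinsker's inequality and the independence of the coordinates give, in nats,
$$\mathbb E\|\mathbb E[X\mid P]\|_2^2\le2\sum_jI(X_j;P)\le2\ln K .$$
So $\sqrt{2\ln K}\ge\sqrt k/3-4\epsilon k$, and $\ln K=\Omega(k)$. □

### Proof of Proposition 5.1

Choose $d$ before $e$ such that $S=S_d$ and $T=S_e$ violate $S\sim T$. Nested sets satisfy $\sim$, so the two decisions belong to different players.

Call a signal *visible* if it is in $S\cup T$, and *hidden* otherwise. For a signal $w$, let $Z(w)$ be the set of visible signals reachable from $w$ by a directed path in $G[V]$ whose interior is hidden. Paths of length zero are allowed.

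*Finding a chain.* The moral graph contains a path from $S\setminus T$ to $T\setminus S$ that avoids $S\cap T$. A shortest such path has hidden interior.

Consecutive nodes $w,w'$ on it lie in the family of some node $t$ that is visible or has a visible descendant. If $t$ is visible, then $t\in Z(w)\cap Z(w')$. If $t$ is hidden, then $\emptyset\ne Z(t)\subseteq Z(w)\cap Z(w')$.

So there are signals $w_0,\dots,w_l$ and visible signals $z_0,\dots,z_{l+1}$, with $l\ge0$, such that:

- $z_0\in S\setminus T$ and $z_{l+1}\in T\setminus S$;
- $z_j,z_{j+1}\in Z(w_j)$ for every $j$;
- every $w_j$ is hidden, except that $w_0$ may equal $z_0$ and $w_l$ may equal $z_{l+1}$.

Take such a chain with $l$ minimal. Then $z_1,\dots,z_l$ lie in $S\cap T$, since otherwise we could delete an initial or final segment. They are distinct, since otherwise we could delete the segment between two repetitions.

*Defining the signals.* Let every hidden signal copy the values of its parents in $G[V]$, along with any random values it draws itself. Then every node of $Z(w)$ can read whatever $w$ draws. Make all visible signals outside the chain constant.

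Suppose $l=0$, and take $C$ constant. If $w_0$ is hidden, it draws $(X,Y)$, and we set $z_0=X$ and $z_1=Y$. If $w_0=z_0$, then $z_0$ draws $X$, and $z_1$ draws $Y$ given $X$. The case $w_0=z_1$ is symmetric.

Suppose $l\ge1$. Identify the values of $X$ with a cyclic group. For $j<l$, let $w_j$ draw a uniform group element $\rho_j$, and let $w_l$ draw $Y$. All these draws are independent. Set
$$z_0=\rho_0,\qquad z_j=\rho_j-\rho_{j-1}\quad(1\le j<l),\qquad z_{l+1}=Y .$$
The node $z_l$ draws $X$ from its law given $Y$, and outputs $X-\rho_{l-1}$.

Put $C=(z_1,\dots,z_l)$. For fixed $(X,Y)$, the map from $(\rho_0,\dots,\rho_{l-1})$ to $C$ is a bijection. So $C$ is uniform and independent of $(X,Y)$. Decision $e$ sees $(C,Y)$. Decision $d$ sees $(C,z_0)$, which is a relabeling of $(C,X)$ because $X=z_0+\dots+z_l$. □

### Proof of Theorem 5.2

Let $\Omega$ be the projective line over $\mathbb F_p$, and let $N=p+1$ be its size. Let $g_1,\dots,g_4$ be the matrices
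$$\begin{pmatrix}1&\pm1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm1&1\end{pmatrix},$$
and let $g_0$ be the identity.

By Selberg's theorem, the Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ with generators $g_1,\dots,g_4$ have a spectral gap bounded below independently of $p$ [Lubotzky 1994, Section 4.4]. The gap passes to every transitive action, and the action on ordered pairs of distinct points of $\Omega$ is transitive. So there is an absolute $\kappa>0$ such that every real function $\varphi$ on these pairs, with mean $\bar\varphi$, satisfies
$$\sum_{j=1}^4\|\varphi-\varphi\circ g_j\|^2\ge\kappa\|\varphi-\bar\varphi\|^2 . \tag{2}$$
The norms are unnormalized Euclidean norms.

*The game.* Fix $\chi:\Omega\to\{\pm1\}$ taking each value $N/2$ times. Draw $Y\in\Omega$ and $J\in\{0,\dots,4\}$ uniformly and independently, and put $X=g_JY$. Note that $X$ is also uniform and independent of $J$. Embed $(X,Y)$ by Proposition 5.1.

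Player 2 chooses a message $\mu\in\{\pm1\}$ and guesses $h_1,\dots,h_4\in\{0,1\}$. If Player 1 enters, the payoffs are the conditional expectations given $(X,Y)$ of
$$u_1=\mu\,\chi(X)\,\mathbf 1[J=0],\qquad u_2=\sum_{j=1}^4h_j\big(2\cdot\mathbf 1[J=j]-\mathbf 1[J=0]\big).$$
Other players receive zero. Payoffs lie in $[-4,2]$, so soundness for the rescaled game bounds regret by $6\epsilon$ in these units.

Fix an $\epsilon$-sound abstraction. Let $\omega$ be uniform on $\Omega$ and independent of $C$. Regard Player 1's bucket $P$, and Player 2's bucket $Q$ after entry, as functions of $(C,\omega)$. We suppress the argument $C$.

*Step 1: $P$ predicts $Q$.* Let $h$ be any $\pm1$-valued function of $Q$. Let Player 2 send the message $h$. Let Player 1 use a pure abstract best response $a$, where $a=1$ means entry. Let Player 2 make the best abstract guesses against $a$. This is an equilibrium of $M'$, since the message does not affect $u_2$ and the guesses do not affect $u_1$.

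Entering at $(C,\omega)$ is worth $\chi(\omega)h(\omega)/5$ to Player 1. Her regret in $M$ is therefore $\Pr[2a-1\ne\chi h]/5$. So $\chi h$ agrees with a function of $P$ except with probability $30\epsilon$.

Taking $h=1$ shows the same for $\chi$. Multiplying the two approximations, every two-valued function of $Q$ agrees with a function of $P$ except with probability $60\epsilon$.

*Step 2: $P$ predicts its own translates.* Let $a$ be any $\{0,1\}$-valued function of $P$. Let Player 1 play $a$. Let Player 2 send a fair coin and make pure best abstract guesses $h_j$. Player 1 is indifferent, so this is again an equilibrium of $M'$.

At $(C,\omega)$, choosing $h_j=1$ is worth $(2a(g_j\omega)-a(\omega))/5$ to Player 2. When $a(\omega)=1$, he loses $1/5$ unless $h_j(\omega)=a(g_j\omega)$. Therefore
$$\Pr[a(\omega)=1,\ h_j(\omega)\ne a(g_j\omega)]\le30\epsilon .$$
By Step 1, we can replace $h_j$ by a function of $P$ if we raise the bound to $90\epsilon$.

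For each value of $C$, the bucket $P$ partitions $\Omega$ into *cells*. Let $\omega'$ be uniform in the cell of $\omega$. Then $(C,\omega')$ has the same law and the same bucket as $(C,\omega)$. Applying the last bound to both gives
$$\Pr[a(\omega)=1,\ a(g_j\omega)\ne a(g_j\omega')]\le180\epsilon .$$

This holds for every $a$. Choose $a$ by an independent fair coin for each bucket. Whenever $P(g_j\omega)\ne P(g_j\omega')$, the displayed event has probability $1/4$ over the coins. Hence
$$\Pr[P(g_j\omega)\ne P(g_j\omega')]\le720\epsilon\qquad(j=1,\dots,4).$$
Step 1 also gives $\Pr[\chi(\omega)\ne\chi(\omega')]\le60\epsilon$.

Fix a value of $C$ for which these five conditional probabilities sum to at most $\gamma=2940\epsilon$. Let $K$ be the number of cells for this value. We may assume $\gamma<1/3$, since otherwise the theorem is vacuous for large $c_0$.

*Step 3: expansion.* Since $\chi$ is balanced, a cell containing a fraction $\theta\ge3/4$ of $\Omega$ would contribute at least $(\theta-1/2)/\theta\ge1/3$ to $\Pr[\chi(\omega)\ne\chi(\omega')]$. So every cell has fewer than $3N/4$ points.

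Write $[\omega]$ for the cell of $\omega$. Define the matrix
$$\xi(\omega,\nu)=\frac{\mathbf 1[\nu\in[\omega]]}{\sqrt{|[\omega]|}},$$
whose rows are unit vectors. Let $\alpha_g(\omega)$ be the fraction of $[\omega]$ that $g$ maps into $[g\omega]$. By Step 2, $\sum_{j=1}^4\mathbb E[1-\alpha_{g_j}(\omega)]\le\gamma$.

The rows of $\xi$ and $\xi\circ g$ at $\omega$ have inner product
$$\sqrt{\alpha_g(\omega)\,\alpha_{g^{-1}}(g\omega)}\ \ge\ \alpha_g(\omega)+\alpha_{g^{-1}}(g\omega)-1 .$$
The generators are closed under inversion. Summing over rows and generators therefore gives
$$\sum_{j=1}^4\|\xi-\xi\circ g_j\|^2\le4N\gamma .$$

Let $\varphi$ be the restriction of $\xi$ to pairs of distinct points. Then
$$\|\varphi\|^2=\sum_\omega\Big(1-\frac1{|[\omega]|}\Big)=N-K .$$
Its support contains at most $3/4$ of the pairs, so Cauchy–Schwarz gives $\|\varphi-\bar\varphi\|^2\ge\|\varphi\|^2/4$. By (2), $\kappa(N-K)/4\le4N\gamma$. The theorem follows with $c_0=2940\max(3,16/\kappa)$. □

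### Proof of Theorem 6.1

*Part 1.* In the proof of Proposition 3.2, the number of rounds and the number of $\{0,1\}$-valued tests are bounded in terms of $G$, $b$ and $\epsilon$. Each test can be evaluated exactly by summing over $x$.

In each round, try all admissible sets $T$ and all values $\rho$. Some choice lowers the potential by $2\delta$. Computing each decrease to within $\delta/4$ therefore identifies a choice that lowers it by at least $\delta$.

To find an equilibrium, build an $(\epsilon/2)$-faithful abstraction. The abstract game has bounded size and perfect recall. A search over a bounded grid of behavioral profiles finds an $(\epsilon/2)$-Nash equilibrium of it, which is an $\epsilon$-Nash equilibrium of $M$.

*Part 2.* We solve a more general problem. Let $\mathcal U\subseteq\mathcal S$ be closed under passing to smaller members of $\mathcal S$. We are given alphabets $\Gamma_U$ of bounded size and a table $\theta$ with values in $[0,1]$. The task is to maximize
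$$\mathbb E\,\theta\big(x,(g_U(x_U))_{U\in\mathcal U}\big)$$
over functions $g_U$ into $\Gamma_U$, to within a fixed error $\zeta>0$.

The game is the case $\mathcal U=\mathcal S$. Indeed, some pure profile is optimal. Let $g_U(x_U)$ list, for every $d$ with $S_d=U$, a map from $o_d$ to actions. Let $\theta$ be the sum in (1) divided by $LD$, and take $\zeta=\epsilon/(LD)$.

We use induction on $|\mathcal U|$, the empty case being trivial. Let $T$ be maximal in $\mathcal U$, and put $\mathcal U'=\mathcal U\setminus\{T\}$. Take $\psi$ and $R$ from Proposition 3.1. For values $\rho_1,\dots,\rho_t$ of $R$, define a problem on $\mathcal U'$ as follows.

Keep the unknowns $g_U$ for $U\in\mathcal U'$. For each such $U$ and each $j\le t$, add an unknown function $g_{U,j}$ from $x_{U\cap T}$ to $\Gamma_U$. Since $U\cap T\in\mathcal U'$, this only enlarges the alphabet at $U\cap T$. In the objective, replace $g_T(x_T)$ by the first letter $a\in\Gamma_T$ that maximizes
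$$\frac1t\sum_{j=1}^t\theta\big(\psi(x_T,\rho_j),\,a,\,(g_{U,j}(x_{U\cap T}))_{U\in\mathcal U'}\big). \tag{3}$$
This letter depends only on $x_T$. So every solution of the new problem gives a solution of the old one with the same value.

Conversely, take an optimal solution of the old problem, and let $g_{U,j}$ be the slice $g_U^{\rho_j}$. Draw the $\rho_j$ independently from the law of $R$. For each $x_T$ and $a$, expression (3) is then an unbiased estimate of the conditional value of the letter $a$, with variance at most $1/t$. Maximizing (3) therefore loses at most $2|\Gamma_T|/\sqrt t$ in expectation.

Choose a constant $t$ that makes this at most $\zeta/2$. Try all of the polynomially many tuples $(\rho_1,\dots,\rho_t)$, solve each new problem to within $\zeta/2$ by induction, and keep the best solution. □

### Proof of Theorem 6.2

Both reductions produce entry games, embedded by Proposition 5.1.

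*Part 1.* Given a graph, orient its edges arbitrarily. Let $Y$ be a uniform edge and $X$ a uniform endpoint of it. Player 2 chooses $h\in\{\pm1\}$. After entry, the common payoff is $h$ if $X$ is the head of $Y$, and $-h$ otherwise.

If Player 1 enters on a vertex set $A$, the best attainable payoff is half the fraction of edges cut by $A$. Given an $\epsilon$-optimal profile, choose the best value of $C$, and round to a pure profile by conditional expectations. This gives a cut within $O(\epsilon)$ of the maximum, as a fraction of the edges. A maximum cut contains at least half the edges, and approximating it within any constant ratio above $16/17$ is NP-hard [Håstad 2001].

*Part 2.* Take a polymatrix game as in the hypothesis, with sides $A,B$, edge set $E$, and no isolated vertices. Let $p_v$ be the probability that vertex $v$ plays action 1. The advantage of that action has the form
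$$\Delta_v=\sum_{w:\,vw\in E}(\alpha_{vw}+\beta_{vw}p_w),\qquad|\alpha_{vw}|\le1,\quad|\beta_{vw}|\le2 .$$
The regret of $v$ is $r_v=\max(\Delta_v,0)-p_v\Delta_v$, which is 1-Lipschitz in $\Delta_v$.

Draw a uniform edge $vw$ with $v\in A$ and $w\in B$. Put $Y=w$. With probability $1/2$ put $X=v$, and otherwise let $X$ be a special symbol $*$. Player 2 chooses $h\in\{0,1\}$. The payoffs after entry are the conditional expectations given $(X,Y)$ of
$$(u_1,u_2)=\begin{cases}(\alpha_{vw}+\beta_{vw}h,\ \ \beta_{wv}h)&\text{if }X=v,\\ (1,\ \ \alpha_{wv}h)&\text{if }X=*.\end{cases}$$

Payoffs lie in $[-3,3]$. So in an $\epsilon$-Nash equilibrium of the rescaled game, the two regrets sum to at most $12\epsilon$ in these units. Both players see $C$, so we can find a value of $C$ at which their conditional regrets satisfy $R_1+R_2\le12\epsilon$.

At this value, let $p_v$ and $p_*$ be Player 1's entry probabilities. Let $p_w$ be the probability that Player 2 chooses $h=1$ after entry. Then
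$$R_1=\frac{1-p_*}{2}+\frac1{2|E|}\sum_{v\in A}r_v .$$
Player 2's advantage at $w$, weighted by the probability of $w$, is
$$\frac1{2|E|}\sum_{v:\,vw\in E}(\alpha_{wv}p_*+\beta_{wv}p_v).$$
This differs from $\Delta_w/(2|E|)$ by at most $\deg(w)(1-p_*)/(2|E|)$. Hence
$$\frac1{2|E|}\sum_{w\in B}r_w\le R_2+\frac{1-p_*}{2}.$$

Combining this with the formula for $R_1$, the regrets of all vertices sum to at most $24\epsilon|E|$. Degrees are at most three, so the average regret is at most $36\epsilon$. For $\epsilon\le\epsilon_1\delta_1/36$, Markov's inequality shows that all but a $\delta_1$ fraction of the vertices have regret at most $\epsilon_1$. □
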